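# How stable is the second-order process? The exact Hölder exponent of 2BSDE solution operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the second-order component of a second-order backward SDE (2BSDE) with random terminal time depends on bounded source and boundary data. For convex generators with ellipticity ratio $K$ in dimension $d\ge3$, the map from the data to the Hessian in $L^p$ is Lipschitz continuous when $p$ is below an explicit number $p_\star(d,K)$. Otherwise it is Hölder continuous of every order below $p_\star/p$. Both statements are optimal for the uncertain volatility generator if $K\ge50$, if $d=3$ and $K>4$, or if $K>1$ and $d$ is large. The number $p_\star$ decays like $K^{1-d}$ in the ellipticity ratio, and exponentially in the dimension. In the same ranges, it is the optimal exponent in Lin's $W^{2,\varepsilon}$ estimate for linear equations.

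## 1 Introduction

Let $d\ge3$, and let $\mathcal D\subset\mathbb R^d$ be a bounded connected open set with $C^2$ boundary. Consider a diffusion $\mathrm dX_t=\beta(X_t)\mathrm dt+\Sigma(X_t)\mathrm dW_t$ started in $\mathcal D$, with exit time $\tau$. A generator $f$ and data $(f_0,g)$ determine the Dirichlet problem
$$
f\big(x,u,\nabla u,\nabla^2u\big)=-f_0\ \text{ in }\mathcal D,\qquad u=g\ \text{ on }\partial\mathcal D. \tag{1.1}
$$
By the Itô–Krylov formula, the processes $(Y,Z,\Upsilon):=(u,\nabla u,\nabla^2u)(X)$ satisfy, for $t\le\tau$,
$$
Y_t=g(X_\tau)+\int_t^\tau\Big(f(X_s,Y_s,Z_s,\Upsilon_s)+f_0(X_s)-\tfrac12\mathrm{Tr}\big[\Sigma\Sigma^\top(X_s)\Upsilon_s\big]\Big)\mathrm ds-\int_t^\tau Z_s\cdot\mathrm dX_s .
$$
This is the backward equation of a 2BSDE in the sense of Cheridito, Soner, Touzi and Victoir [7].

Furuya, Kratsios, Possamaï and Raonić [12] approximate the solution operator $\Gamma^+:(f_0,g)\mapsto u$ in $W^{2,p}(\mathcal D)$ by neural operators. Their argument rests on a modulus of continuity for $\Gamma^+$. We ask what the best such modulus is: if the data move by $\delta$, how far can $\Upsilon$ move?

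By the maximum principle, $Y$ moves by $O(\delta)$. Our first main result, Theorem 3.2, bounds the change of the Hessian in $L^p$ by
$$
\delta^{\min\{1,\,p_\star/p\}+o(1)},
$$
where $p_\star\le2$ is defined by the scalar equations (2.2). Our second main result, Theorem 3.4, shows that this bound is attained by Pucci's operator
$$
\mathcal M_K(w):=\sup_{\mathrm I\le a\le K\mathrm I}\mathrm{Tr}[aw]=K\,\mathrm{Tr}[w^+]-\mathrm{Tr}[w^-],
$$
which is the generator of the uncertain volatility model. For instance, if $d=3$ and $K=10$, the optimal Hölder exponent of $\Upsilon$ in mean square is about $0.15$. For fixed $K>1$, it is exponentially small in $d$.

Theorem 3.4 also shows that Lipschitz continuity fails for $p\ge p_\star$ even when the data are measured in $C^m$, for any $m$. Hence the Lipschitz estimate stated in [12, Appendix A.4] does not hold for Pucci's operator, the basic example of the Krylov-type generators considered there. The proof in [12] applies an estimate for one solution to a difference of two. The approximation argument of [12] only needs Hölder continuity, which Theorem 3.2 supplies under our assumptions.

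### 1.1 Related literature

When the generator is differentiable in the Hessian and the solutions are regular, a difference of solutions solves a linear equation with continuous coefficients. Recent stability results in this regime are due to Chassagneux, Crépey, Loeper and Ruelland [6] and to Long and Zhao [17]. For non-smooth convex generators, each solution belongs to every $W^{2,q}$, $q<\infty$, by Caffarelli [5] and Winter [23]. Fernández-Real [11] has shown that its Hessian can nevertheless have an arbitrarily small Hölder exponent. A difference of solutions now solves a linear equation whose coefficients are only measurable.

For such equations, $W^{2,2}$ estimates hold under the Cordes condition (Talenti [22]), which for $d=3$ reads $K<4$. In the plane, the optimal exponent $2K/(K-1)$ is known from Astala, Iwaniec and Martin [3] and Astala, Faraco and Székelyhidi [2]. In general one has the $W^{2,\varepsilon}$ estimate of Lin [16], see also Evans [9]. Its exponent has mostly been studied for supersolutions, by Armstrong, Silvestre and Smart [1], Le [15], Mooney [18], and Nascimento and Teixeira [20]. These works give lower bounds of order roughly $K^{1-d}$ and upper bounds of order $K^{-1}$.

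We also recall, but could not consult, a 2026 preprint of Le, Sun and Tran on the failure of linear $W^{2,1}$ estimates in dimension three. We claim no novelty for that failure in itself.

Our contributions are the following.

1. *The exact linear exponent.* We integrate a two-sided Aleksandrov inequality over the opening of the test paraboloids. This produces an explicit homogeneous function $B_p$ of the Hessian. For compactly supported functions, the underlying inequality is Šverák's [21]. Averaging over dilations is used in the same spirit by Baernstein and Montgomery-Smith [4].
2. *A matching construction.* We find a martingale of diagonal matrices along which $B_p$ is almost a martingale. It needs two eigenvalues of the same sign, hence $d\ge3$. It is a relative of the staircase laminates of Faraco [10] and Conti, Faraco and Maggi [8].
3. *Transfer to a single convex equation.* We realise the extremal linear solutions, approximately, as differences of two solutions of Pucci's equation with a common source of controlled size.

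Section 4 computes $p_\star$. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

For a symmetric matrix $M$, we write $\|M\|$ for its operator norm and $M^\pm$ for its positive and negative parts. We set $\det_+M:=\det M$ if $M\ge0$, and $\det_+M:=0$ otherwise. Lebesgue measure is denoted by $|\cdot|$, and we use $\|\cdot\|_{L^p}$ for every $p>0$. Fix $K>1$, and define the cone
$$
\mathcal C_K:=\big\{M:\ \mathrm{Tr}[M^+]\le K\,\mathrm{Tr}[M^-],\ \ \mathrm{Tr}[M^-]\le K\,\mathrm{Tr}[M^+]\big\}.
$$
Its non-zero elements are indefinite. Data are measured by
$$
\|(f_0,g)\|:=\|f_0\|_{L^\infty(\mathcal D)}+\|g\|_{C^2(\overline{\mathcal D})},
$$
and $\mathfrak W$ is the closed unit ball of this norm.

### 2.2 The critical exponent

For indefinite $M$ and $0<p<2$, let
$$
P(M):=\det{}_+(\mathrm I+M)+\det{}_+(\mathrm I-M),\qquad B_p(M):=\int_0^\infty\big(2-P(sM)\big)\frac{\mathrm ds}{s^{1+p}}. \tag{2.1}
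$$
We have $2-P(sM)=O(s^2)$ near $s=0$, and $P(sM)=0$ for large $s$. Thus $B_p(M)$ is finite and jointly continuous in $(p,M)$. It is even, positively $p$-homogeneous, and locally Lipschitz in the eigenvalues of $M$.

For $1\le j\le d-1$, we always write $k:=d-j$, and we set
$$
E_j(r):=\mathrm{diag}(r\mathrm I_j,-\mathrm I_k),\qquad r_j:=Kk/j .
$$
Then $E_j(r)\in\mathcal C_K$ if and only if $r_j/K^2\le r\le r_j$.

**Definition 2.1.** The *critical exponent* $p_\star=p_\star(d,K)$ is the least $p\in(0,2)$ such that, for some $j\in\{1,\dots,d-1\}$,
$$
B_p\big(E_j(r_j)\big)=\int_0^\infty\Big(2-(1+r_js)^j(1-s)_+^k-(1-r_js)_+^j(1+s)^k\Big)\frac{\mathrm ds}{s^{1+p}}=0. \tag{2.2}
$$
If there is no such $p$, we set $p_\star:=2$. The pair $(d,K)$ is *admissible* if $p_\star<2$ and (2.2) holds at $p_\star$ for some $j$ with $d/2<j<Kd/(K+1)$.

## 3 Main results

### 3.1 General stability guarantee

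**Assumption 3.1.** The generator $f(x,y,z,w)$ is continuous, $f(\cdot,0,0,0)=0$, and

1. $\mathrm{Tr}[w']\le f(x,y,z,w+w')-f(x,y,z,w)\le K\,\mathrm{Tr}[w']$ whenever $w'\ge0$;
2. $f$ is $L$-Lipschitz in $(y,z)$, non-increasing in $y$, and convex in $w$;
3. $|f(x,0,0,w)-f(x',0,0,w)|\le\varpi(|x-x'|)\|w\|$ for a modulus of continuity $\varpi$.

By [23, Theorem 4.6], problem (1.1) then has a unique strong solution, and
$$
\|u\|_{W^{2,q}(\mathcal D)}\le C_q\|(f_0,g)\|,\qquad d<q<\infty. \tag{3.1}
$$
Let $\omega_p(\delta)$ be the supremum of $\|\nabla^2u-\nabla^2u'\|_{L^p(\mathcal D)}$ over pairs of solutions whose data lie in $\mathfrak W$ at distance at most $\delta$.

**Theorem 3.2 (Stability).** *Let Assumption 3.1 hold.*

*(i) If $0<p<p_\star$, then for all data,*
$$
\|\nabla^2u-\nabla^2u'\|_{L^p(\mathcal D)}\le C\|(f_0-f_0',g-g')\|,
$$
*where $C$ depends only on $p,d,K,L$ and $\mathcal D$.*

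*(ii) If $p_\star\le p<\infty$ and $0<\theta<p_\star/p$, there is $C$ such that $\omega_p(\delta)\le C\delta^\theta$ for all $\delta>0$.*

Part (i) comes from the following linear estimate.

**Theorem 3.3 (Linear estimate).** *Let $0<p<p_\star$ and $q>d$, and let $a$ be measurable with $\mathrm I\le a\le K\mathrm I$. Suppose that $v\in W^{2,q}(\mathcal D)$ vanishes on $\partial\mathcal D$ and satisfies $|\mathrm{Tr}[a\nabla^2v]|\le1+L|\nabla v|$ a.e. Then $\|\nabla^2v\|_{L^p(\mathcal D)}\le C(p,d,K,L,\mathcal D)$.*

### 3.2 Optimality

**Theorem 3.4 (Exact exponent).** *Let $(d,K)$ be admissible, and let $f=\mathcal M_K$.*

*(i) For every $0<p<\infty$,*
$$
\lim_{\delta\downarrow0}\frac{\log\omega_p(\delta)}{\log\delta}=\min\Big\{1,\frac{p_\star}p\Big\}.
$$

*(ii) Let $p\ge p_\star$ and $m\ge2$. The map $(f_0,g)\mapsto\nabla^2u\in L^p(\mathcal D)$ is not Lipschitz continuous on any neighbourhood of the origin in $C^m(\overline{\mathcal D})\times C^m(\overline{\mathcal D})$.*

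*(iii) The conclusion of Theorem 3.3 is false for $p=p_\star$, even with $L=0$.*

**Proposition 3.5 (Admissible pairs).** *The pair $(d,K)$ is admissible in each of the following cases:*

*(a) $d\ge3$ and $K\ge50$;*

*(b) $d=3$ and $K>4$;*

*(c) $K>1$ and $d\ge d_0(K)$, for some finite $d_0(K)$.*

In dimension three, this covers every ratio above the Cordes threshold. We do not claim that Theorem 3.2 is optimal for non-admissible pairs.

### 3.3 Consequences for 2BSDEs and neural operators

Suppose that $\beta$ and $\Sigma$ are smooth and bounded with bounded derivatives, and that $\Sigma\Sigma^\top$ is uniformly positive definite. As in [12], we discard an initial time interval. Fix $T_->0$, and put
$$
\|\Upsilon\|_p^p:=\mathbb E\int_{T_-\wedge\tau}^\tau\|\Upsilon_t\|^p\,\mathrm dt .
$$

**Corollary 3.6.** *Theorem 3.2 and Theorem 3.4(i)–(ii) remain true with $\|\Upsilon-\Upsilon'\|_p$ in place of $\|\nabla^2u-\nabla^2u'\|_{L^p}$. In particular, for admissible $(d,K)$ and $f=\mathcal M_K$, the optimal mean-square Hölder exponent of $\Upsilon$ is $p_\star/2$.*

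**Corollary 3.7.** *Let $(d,K)$ be admissible and $f=\mathcal M_K$. Let $p\ge1$ and $0<\alpha<p/p_\star-1$. For small $\varepsilon$, every map $\widehat\Gamma:\mathfrak W\to W^{2,p}(\mathcal D)$ that is uniformly within $\varepsilon$ of $\Gamma^+$ has Lipschitz constant at least $\varepsilon^{-\alpha}$.*

The last statement applies to every neural operator architecture.

## 4 Explicit values

**Proposition 4.1.** *(i) Let $d=3$, $K>4$ and $b:=K/2$. Then $p_\star$ is the least zero in $(0,2)$ of*
$$
p\longmapsto\frac{p(1-p)b^2+2p(3-p)b-(2-p)(3-p)-2(3-p)b^p+2pb^{p-1}}{1-p},
$$
*extended by continuity at $p=1$.*

*(ii) For fixed $d$, we have $p_\star\sim2d(d-1)^dK^{1-d}$ as $K\to\infty$.*

*(iii) For fixed $K>1$, as $d\to\infty$,*
$$
p_\star=d^{O(1)}S(K)^{-d},\qquad S(K):=\frac{(K-1)K^{1/(K-1)}}{\mathrm e\log K}>1 .
$$

The number $S(K)$ is Specht's ratio, the best constant in the reverse arithmetic–geometric mean inequality on $[1,K]$. For $d=3$, evaluating (i) gives the following approximate values.

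| $K$ | $5.35$ | $10$ | $50$ |
|---|---|---|---|
| $p_\star$ | $1.00$ | $0.29$ | $0.016$ |

## Appendix A. Proof of PDE results

### A.1 Positivity of $B_p$

For a given $p\in(0,2)$, write $\varphi_j(r):=B_p(E_j(r))$.

**Lemma A.1.** *For $1\le j\le d-2$ and $r>0$,*
$$
(1+r)\varphi_{j+1}'=(j+1)(\varphi_{j+1}-\varphi_j),\qquad r\varphi_j'=p\varphi_j-\frac k{1+r}(\varphi_j-\varphi_{j+1}). \tag{A.1}
$$
*All zeros of $\varphi_1,\dots,\varphi_{d-1}$ in $(0,\infty)$ are simple.*

*Proof.* Let $Q_j:=(1+sr)_+^j(1-st)_+^{k}$, for $s\in\mathbb R$ and $r,t>0$. Since $s(r+t)=(1+sr)-(1-st)$, and since $j+1\ge2$ and $k\ge2$,
$$
(r+t)\partial_rQ_{j+1}=(j+1)(Q_{j+1}-Q_j),\qquad(r+t)\partial_tQ_j=k(Q_j-Q_{j+1}).
$$
Add these identities at $s$ and $-s$, and integrate against $s^{-1-p}\mathrm ds$. As $B_p(\mathrm{diag}(r\mathrm I_j,-t\mathrm I_k))=t^p\varphi_j(r/t)$, we obtain (A.1).

For large $r$, we have $2-P(sE_{j+1}(r))\le C\min\{1,r^2s^2\}$ for all $s$, and $P(sE_{j+1}(r))\ge cr^2$ for $s\in[\frac14,\frac12]$. Hence $\varphi_{j+1}(r)\le Cr^p-cr^2$. So $(\varphi_j,\varphi_{j+1})$ is a non-trivial solution of a linear system, and its components never vanish together. By (A.1), a double zero of either component would be a zero of the other. Since $d\ge3$, every $\varphi_i$ belongs to one of these pairs. ∎

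**Lemma A.2.** *If $0<p<p_\star$, then $B_p>0$ on $\mathcal C_K\setminus\{0\}$. If $p=p_\star<2$, then $B_p\ge0$ on $\mathcal C_K$, and $\varphi_j>0$ on $(r_j/K^2,r_j)$ for every $j$. Finally, $p_\star<2$ whenever $K>4$.*

*Proof.* On the compact set $\mathcal C_K\cap\{\|M\|=1\}$, we have $B_p\to+\infty$ uniformly as $p\downarrow0$. Let $\bar p>0$ be the infimum of those $p\in(0,2)$ for which $B_p\le0$ somewhere on this set, with $\bar p:=2$ if there are none. Clearly $\bar p\le p_\star$.

Suppose that $\bar p<2$. By continuity, $B_{\bar p}\ge0$ on $\mathcal C_K$, with equality at some $M\ne0$. Replace the positive eigenvalues of $M$ by their mean, and the remaining eigenvalues by their mean. This preserves $\mathrm{Tr}[M^\pm]$. By the arithmetic–geometric mean inequality, it does not decrease $P(sM)$. Therefore, at $p=\bar p$, some $\varphi_j$ vanishes on $[r_j/K^2,r_j]$.

Each $\varphi_j$ is non-negative on its interval and has simple zeros, so it can only vanish at an endpoint. Moreover, $-E_j(r_j/K^2)$ is a positive multiple of $E_k(r_k)$, up to a permutation of the coordinates. Thus (2.2) holds at $\bar p$ for some index, and $\bar p=p_\star$.

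Finally, let $M:=\mathrm{diag}(K/2,K/2,-1,0,\dots,0)\in\mathcal C_K$. For small $s$, we have $2-P(sM)=-\frac12K(K-4)s^2$. If $K>4$, then $B_p(M)\to-\infty$ as $p\uparrow2$, so $\bar p<2$. ∎

### A.2 Proof of Theorems 3.3 and 3.2

*Proof of Theorem 3.3.* Note that $v\in C^1(\overline{\mathcal D})$. Write the hypothesis as $|\mathrm{Tr}[a\nabla^2v]+\mu\cdot\nabla v|\le1$ with $|\mu|\le L$. For an exterior ball with centre $x_*$ and radius $\varrho$, compare $\pm v$ with $C(\varrho^{-n}-|x-x_*|^{-n})$, where $n$ and $C$ are large. Aleksandrov's maximum principle [13, Theorem 9.1] gives $|v|\le C\,\mathrm{dist}(\cdot,\partial\mathcal D)$. In particular $|\partial_\nu v|\le C$ on $\partial\mathcal D$, where $\nu$ is the outer normal.

*Step 1: a two-sided Aleksandrov inequality.* Choose $t_0>0$ such that $(\xi,t)\mapsto\xi+t\nu(\xi)$, $|t|\le t_0$, parametrises a neighbourhood of $\partial\mathcal D$. Let $s_0\le1$ be a constant small enough that $s_0|\partial_\nu v|<t_0$. For $0<|s|\le s_0$, set
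$$
\mathcal D_s:=\{y\in\mathcal D:\mathrm{dist}(y,\partial\mathcal D)\ge t_0\}\cup\{\xi+t\nu(\xi):\xi\in\partial\mathcal D,\ -t_0<t<s\,\partial_\nu v(\xi)\}.
$$
The parametrisation has Jacobian $1+O(t)$, so
$$
|\mathcal D_s|=|\mathcal D|+s\int_{\partial\mathcal D}\partial_\nu v+O(s^2). \tag{A.2}
$$

Fix $y\in\mathcal D_s$, and minimise $\frac12|x-y|^2+sv(x)$ over $x\in\overline{\mathcal D}$. Suppose that a minimiser $\xi$ lies on $\partial\mathcal D$. Since $v=0$ there, $\xi$ is a boundary point nearest to $y$. Thus $y=\xi+t\nu(\xi)$, where $t$ is the signed distance. The outer normal derivative at $\xi$ is non-positive, which gives $t\ge s\,\partial_\nu v(\xi)$ and contradicts $y\in\mathcal D_s$.

Every minimiser $x$ is therefore interior, and $y=x+s\nabla v(x)$. Comparing with the point of $\overline{\mathcal D}$ nearest to $y$ gives $|x-y|^2\le C_1|s|$. Consequently,
$$
|s|\le s_1(x):=\min\big\{s_0,\ C_1|\nabla v(x)|^{-2}\big\}.
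$$
At almost every such minimiser, $\mathrm I+s\nabla^2v\ge0$. The area formula, valid for $W^{1,q}$ maps with $q>d$, yields
$$
|\mathcal D_s|\le\int_{\mathcal D}\det{}_+(\mathrm I+s\nabla^2v)\mathbf 1_{\{|s|\le s_1\}}\,\mathrm dx .
$$
When we add the inequalities for $s$ and $-s$, the linear terms in (A.2) cancel:
$$
\int_{\mathcal D}\Big(2-P(s\nabla^2v)\mathbf 1_{\{s\le s_1\}}\Big)\mathrm dx\le Cs^2,\qquad0<s\le s_0 .
$$
Since $p<2$, it follows that
$$
\int_{\mathcal D}J\,\mathrm dx\le C,\qquad J(x):=\int_0^{s_0}\Big(2-P(s\nabla^2v(x))\mathbf 1_{\{s\le s_1(x)\}}\Big)\frac{\mathrm ds}{s^{1+p}}. \tag{A.3}
$$
Fubini's theorem applies because $\inf s_1>0$ and $|2-P(M)|\le C(\|M\|^2+\|M\|^d)$.

*Step 2: a lower bound for $J$.* By Lemma A.2 and compactness, there are $K'>K$ and $c>0$ such that $B_p(M)\ge c\|M\|^p$ on $\mathcal C_{K'}\setminus\{0\}$. Put $M:=\nabla^2v(x)$. If $M\in\mathcal C_{K'}\setminus\{0\}$, then $P\ge0$ gives
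$$
J(x)\ge B_p(M)-\tfrac2ps_0^{-p}\ge c\|M\|^p-\tfrac2ps_0^{-p}.
$$
Otherwise, $|\mathrm{Tr}[aM]|\ge(1-K/K')\|M\|$. Hence $\|M\|\le C(1+|\nabla v|)\le C_2s_1^{-1/2}$, and $|2-P(sM)|\le Cs^2/s_1$ for $s\le s_1$. These constants do not depend on $s_0$. Therefore
$$
J(x)\ge-C_3s_1^{1-p}+\tfrac2p\big(s_1^{-p}-s_0^{-p}\big).
$$
Decrease $s_0$ so that $C_3s_0\le1/p$. Then $J(x)\ge\frac1ps_1^{-p}-C\ge c\|M\|^p-C$ in this case as well. We conclude by (A.3). ∎

*Proof of Theorem 3.2.* Let $\delta$ be the distance between the data. By Assumption 3.1, $\bar v:=u-u'$ solves
$$
\mathrm{Tr}[a\nabla^2\bar v]+\mu\cdot\nabla\bar v-\lambda\bar v=f_0'-f_0,
$$
with measurable coefficients satisfying $\mathrm I\le a\le K\mathrm I$, $|\mu|\le L$ and $0\le\lambda\le L$. The maximum principle gives $\|\bar v\|_{L^\infty}\le C\delta$. Theorem 3.3 then applies to $(\bar v-g+g')/(C'\delta)$ for a suitable constant $C'$, which proves (i).

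For (ii), take $r<p_\star$ and $q>\max\{p,d\}$, and define $\vartheta$ by $1/p=\vartheta/r+(1-\vartheta)/q$. Hölder's inequality, part (i) and (3.1) give $\omega_p(\delta)\le C\delta^\vartheta$. As $r\uparrow p_\star$ and $q\uparrow\infty$, we have $\vartheta\to p_\star/p$. ∎

### A.3 An extremal martingale

Until the end of Appendix A, the pair $(d,K)$ is admissible. Let $j_\star$ be the index in Definition 2.1, and set
$$
k_\star:=d-j_\star<j_\star,\qquad b:=r_{j_\star}>1,\qquad M_0:=E_{j_\star}(1).
$$
Lemma A.2 gives $B_{p_\star}(M_0)>0$.

A *coordinate martingale* is a martingale with finitely many steps, with values in the diagonal matrices or in pairs of them, of the following kind. Given the past, each step has at most two outcomes and changes only the entries in one prescribed diagonal position.

**Lemma A.3.** *There is $c>0$ with the following property. Let $0<\gamma<p_\star$, let $T$ be large enough, and put $\kappa:=T^{-\gamma}$. There is a coordinate martingale started at $M_0$ whose terminal value $M$ satisfies*
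$$
M\in\mathcal C_{K\mathrm e^{-\kappa}},\qquad\|M\|\le2T,\qquad\mathbb P[\|M\|\ge t]\ge ct^{-p_\star}\quad\text{for }1\le t\le T .
$$

*Proof. Step 1: construction.* Let $0<\eta\le\kappa/2$ be small. For an indefinite diagonal matrix, denote its largest entry by $\theta_+$, its smallest entry by $-\theta_-$, and its number of positive entries by $j$. Put $\rho:=\log(\theta_+/\theta_-)$.

A *positive move* selects a smallest positive entry $m$ and replaces it by $\mathrm e^\eta m$ or by $-\theta_-$, with the probabilities that preserve its mean. We call the second outcome a *flip*. Its probability is at most $\eta$. A *negative move* is the same operation with all signs reversed. Starting from $M_0$, we make

- a positive move if $j=j_\star$;
- a negative move if $j=k_\star$;
- for $k_\star<j<j_\star$, a positive move if $\rho\le0$, and a negative move otherwise.

We stop when $\|M_n\|\ge T$ or $|\rho|\ge\log b-2\kappa$. In the latter case, we say that the process is *killed*.

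By induction, $k_\star\le j\le j_\star$, all entries lie in $\{\pm\mathrm e^{\eta l}:l\ge0\text{ an integer}\}$, and entries of equal sign differ by a factor of at most $\mathrm e^\eta$. A move always acts on a sign that is carried by at least two entries. Hence $\theta_+$ and $\theta_-$ never decrease, and flips leave them unchanged.

At all times $|\rho|\le\log b-2\kappa+\eta$. Thus the ratio $\mathrm{Tr}[M_n^+]/\mathrm{Tr}[M_n^-]$ and its inverse are at most
$$
(j_\star/k_\star)\,b\,\mathrm e^{-2\kappa+2\eta}\le K\mathrm e^{-\kappa}.
$$
The process can be killed with $\rho>0$ only when $j=j_\star$, and with $\rho<0$ only when $j=k_\star$. Up to scaling and permutation, a killed state is therefore within $C\kappa$ of $\pm E_{j_\star}(b)$, where $B_{p_\star}$ vanishes. Consequently,
$$
B_{p_\star}(M_n)\le C\kappa\|M_n\|^{p_\star}\quad\text{at killed states.} \tag{A.4}
$$

Any $2d$ consecutive moves without a flip increase $\log(\theta_+\theta_-)$ by at least $\eta$. Given the past, a block of $2d$ moves has no flip with probability at least $\frac12$. So the expected number of moves is at most $C\eta^{-1}\log T$. We also stop at a deterministic time, so large that the process is still running then with probability at most $T^{-3}$. Let $\sigma$ be the resulting bounded stopping time, and let $M:=M_\sigma$.

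*Step 2: $B_p$ is almost a martingale.* Consider a positive move in position $i$. The other entries $m_l$ include both $\theta_+$ and $-\theta_-$. For $s\in\mathbb R$, and as a function of the $i$-th entry $m\in[-\theta_-,\mathrm e^\eta\theta_+]$, compare $\det_+(\mathrm I+s\,\cdot)$ with the affine function
$$
m\longmapsto(1+sm)\prod_{l\ne i}(1+sm_l)_+ .
$$
Both vanish unless $-1/\theta_+<s<1/\theta_-$. They can only differ when $-1/\theta_+<s<-\mathrm e^{-\eta}/\theta_+$, and then they differ by at most $C\eta$. By (2.1), for each $p\in(0,2)$, the conditional mean of the increment of $B_p(M_n)$ is at most $C\eta^2\|M_n\|^p$ in absolute value. Negative moves are symmetric.

Summing over the moves, and taking $\eta$ small in terms of $T$, we obtain
$$
\big|\mathbb E[B_p(M_{\sigma'})]-B_p(M_0)\big|\le C\eta T^2\log T\le1/T \tag{A.5}
$$
for every stopping time $\sigma'\le\sigma$ and for $p\in\{p_\star,p_\star-\gamma/2\}$.

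*Step 3: the tail.* Use (A.5) with $p=p_\star-\gamma/2$. Lemma A.2 gives $\mathbb E\|M\|^{p_\star-\gamma/2}\le C_\gamma$, and so $\mathbb E\|M\|^{p_\star}\le C_\gamma T^{\gamma/2}$.

Now let $\sigma'$ be the minimum of $\sigma$ and the first time at which $\|M_n\|\ge t$. At time $\sigma'$, the norm lies in $[t,2t]$, or the process has been killed, or the deterministic time has been reached. By (A.4) and (A.5),
$$
B_{p_\star}(M_0)-\frac1T\le Ct^{p_\star}\,\mathbb P[\|M\|\ge t]+C_\gamma T^{-\gamma/2}+\frac CT .
$$
Since $B_{p_\star}(M_0)>0$, the claim follows for large $T$. ∎

### A.4 Transfer to Pucci's equation

**Lemma A.4.** *Let $M\in\mathcal C_{K\mathrm e^{-\kappa}}$ be diagonal, with $\kappa>0$ small. There is a coordinate martingale started at the pair $(0,M)$ whose terminal value $(N,M')$ satisfies*
$$
\mathcal M_K(N+M')=\mathcal M_K(N),\qquad\|M\|/K\le\|M'\|\le K\|M\|,\qquad\|N\|\le C\|M\|/\kappa .
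$$

*Proof.* Let $m_i$ be the entries of $M$. There are $a_i\in[\mathrm e^{\kappa/2},K\mathrm e^{-\kappa/2}]$ with $\sum_ia_im_i=0$. Define $\lambda_i$ by $1/a_i=\lambda_i/K+1-\lambda_i$. Then $\lambda_i$ and $1-\lambda_i$ are at least $c\kappa$. Put $R:=K\|M\|$. For $i=1,\dots,d$ in turn, replace the pair of entries $(0,m_i)$ by
$$
(n_i,m_i'):=\begin{cases}\big(R/\lambda_i,\ a_im_i/K\big)&\text{with probability }\lambda_i,\\[2pt]\big(-R/(1-\lambda_i),\ a_im_i\big)&\text{with probability }1-\lambda_i .\end{cases}
$$
This preserves the mean, and $|m_i'|\le|n_i|$. With $h(t):=Kt^+-t^-$, both outcomes give $h(n_i+m_i')-h(n_i)=a_im_i$. Summing over $i$ proves the identity. The bounds follow from the formulae. ∎

The next lemma is the usual realisation of a finite laminate, see for example [19]. We include its proof.

**Lemma A.5.** *Consider a coordinate martingale started at $(0,M_0)$, with both components bounded by $R$ and with terminal law $\pi$. Let $O$ be a bounded open set, and let $\eta>0$. There are $\phi,\psi\in C_c^\infty(O)$ such that both components of $(\nabla^2\phi,M_0+\nabla^2\psi)$ are bounded by $R+1$, and this pair equals each atom $z$ of $\pi$ on a set of measure at least $(1-\eta)\pi(\{z\})|O|$.*

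*Proof.* Consider one step, in position $i$. For some $(\alpha_1,\alpha_2)\in\mathbb R^2$, the pair of $i$-th entries changes by $(1-\lambda)(\alpha_1,\alpha_2)$ with probability $\lambda$, and by $-\lambda(\alpha_1,\alpha_2)$ otherwise.

Choose a smooth $1$-periodic function $\zeta$ with $-\lambda\le\zeta''\le1-\lambda$, such that $\zeta''$ equals $1-\lambda$ and $-\lambda$ on intervals of lengths close to $\lambda$ and $1-\lambda$, respectively. On a cube where the current pair of Hessians is constant, add
$$
(\alpha_1,\alpha_2)\,\chi(x)\,\ell^{-2}\zeta(\ell x_i)
$$
to $(\phi,\psi)$. Here $0\le\chi\le1$ is a smooth cut-off, supported in the cube and equal to $1$ on most of it.

The new pair of Hessians is within $O(1/\ell)$ of the segment joining the two outcomes. For large $\ell$, it equals these outcomes on open sets of nearly the prescribed proportions. Fill most of each such set with finitely many disjoint cubes, and repeat with the next step. There are finitely many steps, so the total error can be made as small as we wish. ∎

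Fix a ball $U$ with $\overline U\subset\mathcal D$, and let $g_0(x):=\frac12x^\top M_0x$.

**Proposition A.6.** *Let $f=\mathcal M_K$ and $0<\gamma<p_\star$. For every large $T$, there is $f_0\in C_c^\infty(\mathcal D)$ with $\|f_0\|_{L^\infty}\le CT^{1+\gamma}$ such that $u:=\Gamma^+(f_0,0)$ and $u':=\Gamma^+(f_0,g_0)$ satisfy*
$$
\big|\{x\in U:\|\nabla^2u'-\nabla^2u\|\ge t/(2K)\}\big|\ge ct^{-p_\star},\qquad1\le t\le T. \tag{A.6}
$$

*Proof.* Run the martingale of Lemma A.3 in the second component, keeping the first equal to zero. Continue from each terminal value with Lemma A.4. Apply Lemma A.5 in $U$ and in $\mathcal D\setminus\overline U$, and set $v:=\phi$ and $v':=\phi+g_0+\psi$. Then

- both Hessians are bounded by $CT^{1+\gamma}$;
- $\mathcal M_K(\nabla^2v')=\mathcal M_K(\nabla^2v)$ outside a set of measure at most $\eta|\mathcal D|$;
- $\|\nabla^2v'-\nabla^2v\|\ge t/K$ on a subset of $U$ of measure at least $ct^{-p_\star}$, for $1\le t\le T$.

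The function $\mathcal M_K(\nabla^2v)$ is continuous and compactly supported in $\mathcal D$. Choose $f_0\in C_c^\infty(\mathcal D)$ with $|f_0+\mathcal M_K(\nabla^2v)|\le\eta$.

Each $w\in\{u-v,u'-v'\}$ vanishes on $\partial\mathcal D$ and solves $\mathrm{Tr}[a\nabla^2w]=h$ for some $\mathrm I\le a\le K\mathrm I$. Here $\|h\|_{L^d}\to0$ as $\eta\downarrow0$ with $T$ fixed. The global form of Lin's estimate [14, Corollary 3.5] provides $\varepsilon_0>0$ and $C$, depending only on $d,K,\mathcal D$, such that every such $w\in W^{2,d}(\mathcal D)\cap C(\overline{\mathcal D})$ satisfies
$$
\|\nabla^2w\|_{L^{\varepsilon_0}(\mathcal D)}\le C\|h\|_{L^d(\mathcal D)} .
$$
Thus $\nabla^2(u-v)$ and $\nabla^2(u'-v')$ tend to zero in measure. For small $\eta$, this gives (A.6). ∎

### A.5 Proof of Theorem 3.4

Since $\mathcal M_K$ is positively homogeneous, so is $\Gamma^+$.

(i) Theorem 3.2 gives the required upper bound on $\omega_p$. Homogeneity gives $\omega_p(\delta)\ge c\delta$ for small $\delta$, which settles the case $p\le p_\star$.

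Let $p>p_\star$, and let $c_0$ be a small constant. Given a small $\delta$, apply Proposition A.6 with $T:=\delta^{-1/(1+\gamma)}$. The data $c_0\delta(f_0,0)$ and $c_0\delta(f_0,g_0)$ lie in $\mathfrak W$, at distance at most $\delta$. By (A.6) with $t=T$,
$$
\omega_p(\delta)\ge c\,\delta\,T^{1-p_\star/p}=c\,\delta^{(\gamma+p_\star/p)/(1+\gamma)} .
$$
Since $\gamma>0$ is arbitrarily small, (i) follows.

(ii) Integrating (A.6) against $t^{p_\star-1}\mathrm dt$ gives
$$
\int_U\|\nabla^2u'-\nabla^2u\|^{p_\star}\mathrm dx\ge c\log T. \tag{A.7}
$$
So $\|\nabla^2u'-\nabla^2u\|_{L^p(U)}/\|g_0\|_{C^m}\to\infty$ as $T\to\infty$, for every $p\ge p_\star$. Multiplying both data by a small positive number leaves this Lipschitz quotient unchanged, and brings them into any given $C^m$ neighbourhood of the origin.

(iii) The function $v:=u'-u-g_0$ vanishes on $\partial\mathcal D$ and satisfies $|\mathrm{Tr}[a\nabla^2v]|\le Kd$ for some $\mathrm I\le a\le K\mathrm I$. By (A.7), $\|\nabla^2v\|_{L^{p_\star}}$ is unbounded as $T\to\infty$. ∎

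## Appendix B. Proof of the corollaries

*Proof of Corollary 3.6.* Let $\rho_t$ be the density of $X_t$ on $\{t<\tau\}$, and put $m:=\int_{T_-}^\infty\rho_t\,\mathrm dt$. Then
$$
\|\Upsilon-\Upsilon'\|_p^p=\int_{\mathcal D}\|\nabla^2u-\nabla^2u'\|^p\,m\,\mathrm dx .
$$
The transition density of $X$ at time $T_-$ is bounded. By the Markov property, $\rho_t\le C\,\mathbb P[\tau>t-T_-]$ for $t\ge T_-$, so that $m\le C\,\mathbb E[\tau]<\infty$. This transfers the upper bounds.

The killed density is continuous and positive on $(0,\infty)\times\mathcal D$, so $\inf_Um>0$. The lower bounds of Section A.5 can all be taken on $U$, and hence they transfer too. ∎

*Proof of Corollary 3.7.* Let $\Lambda$ be the Lipschitz constant of $\widehat\Gamma$. Then $\omega_p(\delta)\le C(\varepsilon+\Lambda\delta)$. Choose $\theta$ with $p_\star/p<\theta<1/(1+\alpha)$. By Theorem 3.4, $\omega_p(\delta)\ge\delta^\theta$ for small $\delta$. Taking $\delta^\theta=2C\varepsilon$ gives $\Lambda\ge c\varepsilon^{1-1/\theta}$, which exceeds $\varepsilon^{-\alpha}$ for small $\varepsilon$. ∎

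## Appendix C. Computation of the critical exponent

### C.1 Proof of Proposition 3.5(a)–(b)

In both cases $K>4$, so $p_\star<2$. Take $p=p_\star$. For $1\le j\le d-2$, wherever $\varphi_j\ne0$, the system (A.1) shows that $y_j:=-\varphi_{j+1}/\varphi_j$ solves
$$
ry_j'=\frac{(1+y_j)\big((j+1)r+ky_j\big)}{1+r}-p\,y_j. \tag{C.1}
$$
Now fix $j$ with $\varphi_j(r_j)=0$. We must show that $j>k$ and $r_j>1$.

Suppose first that $j\le k$. Then $k\ge2$ and $r_j/r_{j+1}=\frac{(j+1)k}{j(k-1)}\le4$. By Lemma A.2, $\varphi_j>0$ on $[r_{j+1},r_j)$ and $y_j(r_{j+1})\le0$. Since $\varphi_j'(r_j)<0$, the second equation in (A.1) gives $\varphi_{j+1}(r_j)<0$. Hence there is $r_0\in[r_{j+1},r_j)$ such that
$$
y_j(r_0)=0,\qquad y_j>0\text{ on }(r_0,r_j),\qquad y_j(r)\to+\infty\text{ as }r\uparrow r_j. \tag{C.2}
$$

*Case (a).* On $(r_0,r_j)$, we have $k/r\le2(j+1)/K$. Thus (C.1) gives $ry_j'\le(j+1)(1+y_j)(1+y_j/25)$, and
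$$
(j+1)\log\frac{r_j}{r_{j+1}}\ge\int_0^\infty\frac{\mathrm dy}{(1+y)(1+y/25)}=\frac{25}{24}\log25>3.35 .
$$
If $j=1$, the left-hand side is at most $2\log4$. If $j\ge2$, it is at most $(j+1)\log\frac{j+1}{j-1}\le3\log3$. Both numbers are below $3.3$, a contradiction. So $j>k$.

Suppose next that $r_j\le1$, that is, $j\ge Kk\ge50$. Then $r_{j-1}\le3r_j\le3$. By Lemma A.2, $y:=y_{j-1}$ is finite on $[r_j,r_{j-1})$, and $y(r_j)=0$. On this interval $jr\ge50k$. Therefore (C.1) gives, whenever $y\ge0$,
$$
ry'\ge\tfrac k4(1+y)(50+y)-2y\ge\tfrac k4(1+y)(42+y).
$$
It follows that $k\log(r_{j-1}/r_j)\le\frac4{41}\log42<0.37$. However, $k\log(r_{j-1}/r_j)\ge k\log(1+1/k)\ge\log2$. This contradiction proves (a).

*Case (b).* Put $b:=K/2>2$, so that $r_2=b$ and $r_1=4b$. It suffices to exclude $j=1$.

Let $b\ge3$, and suppose that $j=1$. Set $\mu(r):=(1+r)^4/r^2$. Dropping the term $-py_1$ in (C.1) gives
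$$
\Big(\frac\mu{1+y_1}\Big)'\ge-\frac{2(1+r)^3}{r^3}\quad\text{on }(r_0,4b).
$$
Since $\mu$ increases on $[1,\infty)$, (C.2) implies
$$
b^2+4b+6+\frac4b+\frac1{b^2}=\mu(b)\le\int_b^{4b}\frac{2(1+r)^3}{r^3}\mathrm dr=6b+6\log4+\frac9{2b}+\frac{15}{16b^2}.
$$
This is false for $b\ge3$, since then $b^2-2b+6\ge9>6\log4+\frac16$.

Let $2<b\le3$, and put $\Delta(s):=P(sE_2(b))-P(sE_1(4b))$.

- For $0<s\le1/(4b)$, we have $\Delta(s)=2(b^2+6b-1)s^2>0$.
- For $1/(4b)\le s\le1/b$, we have
$$
\Delta(s)=1-(4b-2)s+(2b^2+4b-1)s^2-4bs^3\ge\big(1-(2b-1)s\big)^2+2(b-1)(3-b)s^2\ge0 .
$$
- For $1/b\le s\le1$, we have $\Delta(s)=s(1-s)\big((b^2+4b)s-2b+1\big)\ge0$.
- For $s\ge1$, we have $\Delta(s)=0$.

Thus $\varphi_1(r_1)>\varphi_2(r_2)\ge0$, which excludes $j=1$. ∎

### C.2 Proof of Proposition 4.1 and Proposition 3.5(c)

(i) By the preceding proof, $p_\star$ is the least zero of $p\mapsto B_p(E_2(b))$. Integrating the polynomials in (2.2) shows that $B_p(E_2(b))$ equals the stated function divided by $-p(2-p)(3-p)$.

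(ii) For large $K$, we have $r_j>1$, and so $P(sE_j(r_j))=0$ for $s\ge1$. The interval $(0,1/r_j)$ contributes $O(K^p)$ to (2.2). On $(1/r_j,1)$,
$$
P(sE_j(r_j))-2=(r_js)^j(1-s)^k+O\big((r_js)^{j-1}\big).
$$
Therefore, uniformly for $0<p\le\frac12$,
$$
B_p(E_j(r_j))=\frac2p-r_j^j\int_0^1s^{j-1-p}(1-s)^k\mathrm ds+o(K^j).
$$
The least zero comes from $j=d-1$, and it is asymptotic to $2d(d-1)r_{d-1}^{1-d}$. This is the stated expression.

(iii) In this part, constants depend only on $K$. Let $E:=E_j(r_j)$. The function $s\mapsto\det_+(\mathrm I+sE)$ is log-concave. It attains its maximum at $s_j:=(K-1)j/(Kd)$, with value
$$
H_j=\mathrm e^{d\,h(k/d)},\qquad h(t):=\log(1+(K-1)t)-t\log K .
$$
We use four bounds.

- Since $\mathrm{Tr}[E^+]+\mathrm{Tr}[E^-]\le(K+1)d$, we have $|2-P(sE)|\le C(sd)^2$ for $s\le c/d$.
- Since $\mathrm{Tr}[E]>0$, we have $\det_+(\mathrm I-sE)\le1$, and so $P(sE)\le H_j+1$.
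- For $s\ge d$, we have $P(sE)=0$.
- By log-concavity, $P(sE)\ge H_j^{1-1/d}\ge H_j/K$ on $[(1-1/d)s_j,s_j]$.

Inserting them in (2.1) gives, for $0<p\le1$,
$$
\frac2{pd}-Cd^2H_j\le B_p(E)\le\frac{Cd}p-\frac{cH_j}d .
$$
The function $h$ is strictly concave, with maximum $\log S(K)>0$ at
$$
t_\star:=\frac1{\log K}-\frac1{K-1}.
$$
Hence $p_\star=d^{O(1)}/\max_jH_j=d^{O(1)}S(K)^{-d}$, which proves (iii).

The same bounds show that any index $j$ satisfying (2.2) at $p_\star$ has $H_j\ge cd^{-5}\max_iH_i$. For such indices, $k/d\to t_\star$ as $d\to\infty$. Finally, the elementary inequalities
$$
\frac{2(K-1)}{K+1}<\log K<\frac{K^2-1}{2K}
$$
say that $1/(K+1)<t_\star<1/2$. Thus $d/2<j<Kd/(K+1)$ for large $d$, which proves Proposition 3.5(c). ∎
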